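# Payoff-Based Learning in Potential Games: Only Gaussian Exploration Always Escapes Local Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** In payoff-based learning each agent perturbs her action at random, observes only her own payoff, and follows the resulting gradient estimate. Gaussian, Rademacher and spherical perturbations are usually treated as interchangeable. We show that they are not. Under Gaussian exploration with vanishing variance, in every potential game with measurable utilities lying between two positive constants, the expected potential increases up to an explicit vanishing error and converges almost surely. If the potential is continuous, no strict local minimum is an accumulation point of play. No derivatives are assumed. Conversely, consider any light-tailed gradient estimator that is unbiased on quadratics. Unless its mean is the gradient of a Gaussian smoothing, there is a continuous game in which play starts almost optimal and, with probability close to one, converges to the global *minimum* of the potential. Among such rules used identically and independently by all agents, the Gaussian rule is therefore the only safe one. For Rademacher exploration we give an explicit polynomial trap.

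## I. Introduction

Consider $N$ agents who try to solve
$$\phi(a^1,\dots,a^N)\to\max,\qquad a\in\mathbb R^N,$$
where agent $i$ controls $a^i$ and $\phi$ is the potential of a game [2]. An agent who sees nothing but her realized payoff has to explore. She plays a random perturbation of a mean action, correlates the perturbation with the payoff, and adjusts the mean. The perturbations are shrunk over time so that play can settle. Common choices are Gaussian [1], [3], [4], Rademacher [5], and uniform on a sphere [6], [7].

Tatarenko [1] proposed the Gaussian version for non-concave potential games, with the aim of escaping local minima without second derivatives. Her analysis assumes a Lipschitz gradient, treats the smoothing error as a bias, and uses the repulsivity criterion of Nevel'son and Has'minskii [8]. That criterion asks for $(\nabla\phi(a),B(a-a^*))\ge0$ near the minimum $a^*$, with $B$ positive definite.

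Other general non-convergence theorems need such a condition or an unstable linearization [9], [10]. Zeroth-order methods that escape saddles have been analyzed for smooth objectives [11], [12], and in terms of Goldstein second-order stationarity [13]. For discontinuous objectives, the guarantees we know concern first-order stationarity of mollified functions [14], [15]. Stochastic gradient methods can converge to the wrong kind of critical point when the step is constant and the noise vanishes there [16], or when the objective is nonsmooth and the additive noise is bounded [17]. The positive result of [17] covers many full-support noise laws, so it does not single out the Gaussian one.

This paper determines when payoff-based learning can be trusted not to go downhill. The answer depends on the exploration law, and we prove two theorems.

1. *Gaussian exploration needs no regularity.* In every potential game with measurable utilities between two positive constants, the expected potential is almost monotone and converges. Strict local minima of continuous potentials are avoided from every initial state (Theorem 1).
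2. *Non-Gaussian exploration can be led to the worst outcome* (Theorem 2). For Rademacher and spherical perturbations, with the step sizes suggested in [1], play can even converge to a minimum that satisfies the repulsivity criterion, for a potential with Lipschitz gradient.

Reducing the exploration radius can lower the expected potential by order $1/t$ at step $t$, which is not summable. For Gaussians, the heat equation makes this loss proportional to the rate at which the dynamics expands volume. An exact change of variables then limits that expansion. For other laws, we build a ridge on which the averaged dynamics has a stable equilibrium that slides downhill as the radius shrinks.

Several ideas come from elsewhere. The special role of the Gaussian kernel under the maximum principle is a theme of scale-space theory [18], [19], and Case 2 of Lemma 6 is in that spirit. The heat equation is also used in Gaussian homotopy methods [20]. Lemma 3 is modeled on integral fluctuation identities [21], and Lemma 4 is an asymptotic coupling argument [22]. To our knowledge, both theorems and the resulting characterization are new.

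Section II collects tools and Section III describes the model. Sections IV and V treat Gaussian and non-Gaussian exploration. Section VI gives two examples, and Section VII concludes.

**Notation.** We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean product and norm. Expectation conditional on everything that precedes round $t$ is $\mathbb E_t$. The letters $c,C$ denote positive constants that may change from line to line.

## II. Preliminaries

### A. Gaussian Smoothing

Let $\phi$ be bounded and Borel, let $z\sim\mathcal N(0,I)$, and put $\phi_\sigma(x)=\mathbb E\phi(x+\sigma z)$. Differentiating the Gaussian density gives
$$\sigma\nabla\phi_\sigma(x)=\mathbb E[\phi(x+\sigma z)z],$$
$$H(x,\sigma):=\sigma\partial_\sigma\phi_\sigma(x)=\sigma^2\Delta\phi_\sigma(x)=\mathbb E[\phi(x+\sigma z)(\|z\|^2-N)],\tag{1}$$
$$|H|+\sigma\|\nabla_xH\|+\sigma|\partial_\sigma H|\le C\sup|\phi|.\tag{2}$$
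If $\phi\ge0$, the inequality $e^y\ge1+y$ yields
$$\phi_\sigma(x+\sigma v)=\mathbb E\big[\phi(x+\sigma z)e^{(z,v)-\|v\|^2/2}\big]\ge\big(1-\tfrac12\|v\|^2\big)\phi_\sigma(x)+(\sigma\nabla\phi_\sigma(x),v).\tag{3}$$

### B. Supermartingale Estimates

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches the level $\lambda$ with probability at most $1/\lambda$.

**Lemma 1.** *Let $(V_t)_{t\ge n}$ be adapted with $V_n<1/2$, let $\tau\ge n$ be a stopping time, and let $\beta>0$. Suppose that for $n\le t<\tau$:*

- *$|V_{t+1}-V_t|\le d_t\le1/4$, with $d_t$ deterministic;*
- *$\mathbb E_t[V_{t+1}-V_t]\le-t^\beta d_t^2$ whenever $V_t\ge1/2$.*

*Then $\Pr\{\tau<\infty,\ V_\tau>1\}\le\sum_{m>n}e^{-m^\beta/4}$.*

*Proof.* On this event there is $m\in(n,\tau]$ with $V_m\le3/4$ and $V_t\ge1/2$ for $m\le t\le\tau$. Fix $m$, and stop $\exp(m^\beta(V_t-V_m))$, $t\ge m$, at $\tau$ or when $V_t<1/2$. By Hoeffding's lemma the stopped process is a supermartingale. Apply Ville's inequality and sum over $m$. ∎

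## III. Game-Theoretic Setting

### A. Potential Games

**Definition 1.** Utilities $U_1,\dots,U_N:\mathbb R^N\to\mathbb R$ form a *potential game* with potential $\phi$ if, for every $i$, the function $U_i-\phi$ does not depend on $a^i$.

**Assumption 1.** The utilities are Borel, and $0<c_0\le U_i\le C_0$.

Bounded utilities can be made positive by adding constants, which leaves the potential unchanged. Changing one coordinate at a time shows that $\phi$ is Borel and has oscillation at most $NC_0$.

### B. Information and Exploration

**Definition 2.** An *exploration scheme* is a random pair $(z,w)\in\mathbb R^N\times\mathbb R^N$ such that $\mathbb Ee^{c(\|z\|+\|w\|)}<\infty$ for some $c>0$, and
$$\mathbb E[q(z)w]=\nabla q(0)\quad\text{for every polynomial $q$ of degree at most two.}\tag{4}$$
Let $M(v)=\mathbb E[we^{\mathrm i(v,z)}]$. The scheme is *conservative* if $M(v)$ is a complex multiple of $v$ for every $v\in\mathbb R^N$. It is *Gaussian* if $M(v)=\mathrm iv\,e^{-(v,Bv)/2}$ for a positive definite matrix $B$.

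Condition (4) says that the estimator $\phi(x+\sigma z)w/\sigma$ of $\nabla\phi(x)$ is unbiased for quadratic $\phi$. A scheme is Gaussian when the mean of this estimator is the gradient of a Gaussian smoothing of $\phi$. The main examples are the following.

- The *standard Gaussian* scheme has $w=z\sim\mathcal N(0,I)$.
- The *Rademacher* scheme has $w=z$ uniform on $\{\pm1\}^N$. It is not conservative for $N\ge2$.
- The *spherical* scheme has $z$ uniform on the unit sphere and $w=Nz$. It is conservative by orthogonal invariance.
- *Score-function* schemes [3] have independent $z^i$ with a smooth centered density $\rho$, such as the logistic one, and $w^i=-\rho'(z^i)/\rho(z^i)$.

**Algorithm 1 (payoff-based learning).** Start at a time $t_0\ge1$ from $\mu_{t_0}\in\mathbb R^N$. In round $t$:

1. Draw an independent copy $(z_t,w_t)$ of $(z,w)$.
2. Agent $i$ plays $a_t^i=\mu_t^i+\sigma_tz_t^i$ and observes $U_i(a_t)$.
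3. Agent $i$ sets $\mu^i_{t+1}=\mu^i_t+\delta_t\sigma_tU_i(a_t)w^i_t$.

The *expected potential* in round $t$ is $\Phi_t=\mathbb E_t\phi(a_t)$. The next assumption is in force throughout.

**Assumption 2.** $\sigma_t=t^{-b}$ and $0<\delta_t=t^{-\nu}(1+O(1/t))$, where $b>0$ and $1/2<\nu<1$.

Since $\sigma_tz_t\to0$ almost surely, $a_t$ and $\mu_t$ have the same accumulation points.

**Remark 1.** With the standard Gaussian scheme, this is Algorithm 2 of [1], where $\delta_t=\gamma(t+1)\sigma^3(t+1)/\sigma^2(t)$. Every choice of powers $\gamma(t)=t^{-a}$, $\sigma(t)=t^{-b}$ allowed in [1, Theorem 6] satisfies Assumption 2, with $\nu=a+b$. The choice suggested there gives $\nu=0.73$ and $b=0.13$.

## IV. Gaussian Exploration

With the standard Gaussian scheme the update is
$$\mu^i_{t+1}=\mu^i_t+\delta_tU_i(a_t)(a^i_t-\mu^i_t).\tag{5}$$
For a given action, (5) is affine in $\mu_t$, however irregular the utilities are. Lemmas 3 and 4 below rest on this fact.

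### A. Gaussian Exploration: Convergence Result

Let $g_t=\sigma_t\nabla\phi_{\sigma_t}(\mu_t)$.

**Theorem 1.** *Run (5) in a potential game satisfying Assumption 1, from any initial time and state.*

*(a) There are $K$ and $n_0$, depending only on $N,c_0,C_0$ and the step sizes, such that the following holds for $n\ge\max(n_0,t_0)$. With probability at least $1-n^{-2}$, conditionally on the rounds before $n$,*
$$\Phi_t\ge\Phi_n+\frac12\sum_{s=n}^{t-1}\delta_s\|g_s\|^2-K\big(n^{\nu-1}\log n+n^{1-2\nu}\big)\quad\text{for all }t\ge n.\tag{6}$$
*In particular, almost surely $\Phi_t$ converges and $\sum_t\delta_t\|g_t\|^2<\infty$.*

*(b) Let $Z$ be a Borel set of Lebesgue measure zero, consisting of local minimizers of $\phi$ at which $\phi$ is continuous. Almost surely, $\mu_t$ does not converge to a point of $Z$.*

*(c) If $\phi$ is continuous, then almost surely no strict local minimizer is an accumulation point of play.*

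**Remark 2.** The proof of (b) uses Assumption 1 only near $Z$. It therefore also applies to unbounded utilities, such as those of [1]. Remark 3 treats payoffs of either sign. Section VI-B shows that (b) does not extend to saddle points.

### B. Proof of the Convergence Result

Normalize the potential so that $0\le\phi\le NC_0$. All times below are at least $n_0$, which is enlarged when needed. In particular, $\delta_tC_0\le1/2$. We write $\mathbb P_{n,x}$ and $\mathbb E_{n,x}$ for the process started from $\mu_n=x$. Put
$$\xi_t^i=U_i(a_t)z_t^i,\qquad h_t=H(\mu_t,\sigma_t),\qquad\vartheta_t=bt^{\nu-1}.$$
Then $\mu_{t+1}=\mu_t+\sigma_t\delta_t\xi_t$. Since $U_i-\phi$ does not depend on $a^i$,
$$\mathbb E_t\xi_t=g_t,\qquad\mathbb E_t\sum_iU_i(a_t)\big((z_t^i)^2-1\big)=h_t.\tag{7}$$
The bound $\|\xi_t\|\le C_0\|z_t\|$ makes $\xi_t$ sub-Gaussian, so
$$\mathbb E_te^{-\lambda(g_t,\xi_t)}\le e^{(-\lambda+C\lambda^2)\|g_t\|^2}\qquad(\lambda\ge0).\tag{8}$$

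**Lemma 2.** *For a constant $C_1$,*
$$\Phi_{t+1}\ge\big(1-\tfrac12\delta_t^2\|\xi_t\|^2\big)\Phi_t+\delta_t(g_t,\xi_t)-\vartheta_t\delta_th_t-C_1\vartheta_t\delta_t^2(1+\|z_t\|).$$

*Proof.* By (1),
$$\Phi_{t+1}=\phi_{\sigma_t}(\mu_{t+1})-\int_{\sigma_{t+1}}^{\sigma_t}H(\mu_{t+1},\sigma)\frac{d\sigma}\sigma.$$
Bound the first term by (3). By (2), the function $H$ in the integral equals $h_t+O(\delta_t\|z_t\|+1/t)$. Finally, $\log(\sigma_t/\sigma_{t+1})=\vartheta_t\delta_t+O(t^{-2})$, and both $t^{-2}$ and $\delta_t/t$ are $O(\vartheta_t\delta_t^2)$. ∎

The term $\vartheta_t\delta_th_t$ is the non-summable loss. The next lemma identifies $\delta_th_t$ as a rate of volume expansion. Let $\varphi_t$ be the density of $\mathcal N(0,\sigma_t^2I)$, and define
$$W_t=\frac{\varphi_t(a_t-\mu_{t+1})}{\varphi_t(a_t-\mu_t)}\prod_i\big(1-\delta_tU_i(a_t)\big),\qquad L_t=\sum_{s=n}^{t-1}\log W_s,\qquad I_t=\sum_{s=n}^{t-1}\delta_sh_s.$$

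**Lemma 3.** *For every Borel $f\ge0$ and every $t\ge n$,*
$$\int\mathbb E_{n,x}\big[f(\mu_t)e^{L_t}\big]\,dx=\int f(y)\,dy.\tag{9}$$
*Moreover, $e^{I_t-L_t}\prod_{s=n}^{t-1}(1+C\delta_s^2)^{-1}$ is a supermartingale for a suitable $C$.*

*Proof.* Consider one step. For fixed $a$, the map $x\mapsto y$ given by $y^i=x^i+\delta_nU_i(a)(a^i-x^i)$ is an affine bijection with determinant $\prod_i(1-\delta_nU_i(a))$. Hence
$$\iint f(y)W_n\,\varphi_n(a-x)\,dx\,da=\iint f(y)\varphi_n(a-y)\,dy\,da=\int f.$$
The Markov property and induction give (9).

Next, $a_t^i-\mu^i_{t+1}=(1-\delta_tU_i(a_t))\sigma_tz_t^i$, so
$$\log W_t=\delta_t\sum_iU_i(a_t)\big((z^i_t)^2-1\big)+O\big(\delta_t^2(1+\|z_t\|^2)\big).$$
By (7), the variable $Y=\delta_th_t-\log W_t$ satisfies $|\mathbb E_tY|\le C\delta_t^2$ and $|Y|\le C\delta_t(1+\|z_t\|^2)$. The inequality $e^Y\le1+Y+Y^2e^{|Y|}$ now gives $\mathbb E_te^Y\le1+C\delta_t^2$. ∎

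Identity (9) averages over the initial state. The next lemma transfers its consequences to each individual state. Given a sequence $(a_t)_{t\ge n}$, let $\mu_t$ and $\mu_t'$ be the solutions of (5) started from $x$ and $x'$.

**Lemma 4.** *Let $d=\|x-x'\|/\sigma_n$. For every action sequence, $\|\mu_t-\mu_t'\|/\sigma_t\le d\,(n/t)^2$. For every measurable set $A$ of action sequences,*
$$\mathbb P_{n,x}(A)^2\le e^{2nd^2}\,\mathbb P_{n,x'}(A).\tag{10}$$

*Proof.* Each step multiplies the $i$th coordinate of $\mu_t-\mu'_t$ by $1-\delta_tU_i(a_t)\in[0,1-c_0\delta_t]$. Since $t\delta_t\to\infty$, we have $(1-c_0\delta_t)\sigma_t/\sigma_{t+1}\le t^2/(t+1)^2$ for $t\ge n_0$. This proves the first claim.

Put $v_s=(\mu_s-\mu'_s)/\sigma_s$ and $z'_s=(a_s-\mu'_s)/\sigma_s$. The likelihood ratio of the two laws on $(a_n,\dots,a_t)$ is
$$\prod_{s=n}^t\exp\big((z'_s,v_s)-\tfrac12\|v_s\|^2\big).$$
Under $\mathbb P_{n,x'}$ this is a martingale with second moment at most $\exp\big(d^2\sum_{s\ge n}(n/s)^4\big)\le e^{2nd^2}$. Its $L^2$ limit is the density of $\mathbb P_{n,x}$ with respect to $\mathbb P_{n,x'}$. The Cauchy–Schwarz inequality gives (10). ∎

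*Proof of Theorem 1(a).* Fix $\mu_n=x$ and let $K_1=20+N(12+b)$. We first show that
$$\mathbb P_{n,x}\{I_t>K_1\log t\}\le Ct^{-5}\qquad(t>n).\tag{11}$$
Let $B_0$ be the ball of radius $\sigma_n/n$ about $x$, and let $x'\in B_0$. By (2) and Lemma 4, the values of $I_t$ computed from $x$ and from $x'$ along the same actions differ by at most a constant $C_2$. So (10) gives
$$\mathbb P_{n,x}\{I_t>K_1\log t\}^2\le C\,\mathbb P_{n,x'}\{I_t>K_1\log t-C_2\}.$$
The event on the right is covered by three events.

- The event $\{I_t-L_t>10\log t\}$ has probability at most $Ct^{-10}$, by Lemma 3 and $\sum\delta_s^2<\infty$.
- The event $\{\|\mu_t-x\|>t^{11}\}$ has probability at most $Ct^{-10}$, since $\mathbb E_{n,x'}\|\mu_t-x\|\le Ct$.
- The third event is $\{L_t>(K_1-10)\log t-C_2,\ \|\mu_t-x\|\le t^{11}\}$. By (9), its probability integrated over $x'$ is at most $Ct^{11N+10-K_1}$.

The volume of $B_0$ is at least $ct^{-N(1+b)}$. Averaging over $x'\in B_0$ therefore proves (11).

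Thus, outside an event of probability $Cn^{-4}$, we have $I_t\le K_1\log t$ for all $t\ge n$. Since $\vartheta_t$ decreases and $I_n=0$, summation by parts then gives
$$\sum_{s=n}^{t-1}\vartheta_s\delta_sh_s=\vartheta_{t-1}I_t+\sum_{s=n+1}^{t-1}(\vartheta_{s-1}-\vartheta_s)I_s\le Cn^{\nu-1}\log n.\tag{12}$$

By Lemma 2,
$$\Phi_{s+1}-\Phi_s\ge\tfrac12\delta_s\|g_s\|^2-\vartheta_s\delta_sh_s+R_s,$$
where
$$R_s=\delta_s(g_s,\xi_s)-\tfrac12\delta_s\|g_s\|^2-C\delta_s^2(1+\|z_s\|^2).$$
Take $\lambda=\eta n^\nu$, with $\eta$ a small constant. By Cauchy–Schwarz and (8), for $s\ge n$,
$$\mathbb E_se^{-\lambda R_s}\le\exp\big(-\tfrac12\lambda\delta_s\|g_s\|^2+C\lambda^2\delta_s^2\|g_s\|^2+C\lambda\delta_s^2\big)\le e^{C\lambda\delta_s^2}.$$
By Ville's inequality, outside an event of probability $n^{-3}$ all partial sums of $R_s$ are at least $-Cn^{1-2\nu}-3\lambda^{-1}\log n$. Together with (12) and $n^{-\nu}\le n^{\nu-1}$, this proves (6).

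By the Borel–Cantelli lemma, almost surely (6) holds for all large $n$. Since $\Phi_t$ is bounded, it follows that $\liminf\Phi_t\ge\limsup\Phi_t$ and that the series converges. ∎

*Proof of Theorem 1(b).* Suppose the claim fails.

*Step 1: localization.* Each local minimizer minimizes $\phi$ over some closed rational cube containing it in its interior. By countability and inner regularity, we may assume that $Z$ is compact, lies in the interior of one such cube $Q$, and consists of minimizers over $Q$. For some $n\ge n_0$ and some $x$,
$$\mathbb P_{n,x}\{a_t\in Q\text{ for all }t\ge n,\ \operatorname{dist}(a_t,Z)\to0\}>0.$$
Compose the utilities and the potential with the coordinatewise projection onto $Q$. This gives a potential game and does not change the displayed probability. After subtracting a constant, we have $\phi\ge0$ everywhere and $\phi=0$ on $Z$.

By (10), the event $\operatorname{dist}(a_t,Z)\to0$ has positive probability from every initial state at time $n$. From now on let $\mu_n$ be uniform on a unit cube.

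*Step 2: convergence forces contraction of volume.* Define
$$J_t=\sum_{s=n}^{t-1}\Big[\frac{\delta_s}{\vartheta_s}(g_s,\xi_s)-C_1\delta_s^2(1+\|z_s\|)\Big]-I_t.$$
Almost surely $\inf_t(J_t+L_t)>-\infty$, for three reasons. First, $\delta_s/\vartheta_s\to0$, so (8) makes $\exp\big(-\sum_s\delta_s(g_s,\xi_s)/\vartheta_s\big)$ a supermartingale. Second, $\sum\delta_s^2(1+\|z_s\|)<\infty$. Third, $I_t-L_t$ is bounded above by Lemma 3.

By Egorov's theorem and the Borel–Cantelli lemma, there are an event $A$ of positive probability, constants $m,K_2$, and a sequence $r_t\to0$ such that, on $A$ and for all $t\ge m$,
$$\operatorname{dist}(\mu_t,Z)\le r_t,\qquad\|z_t\|\le\log t,\qquad J_t\ge-L_t-K_2.$$
Since $Z$ is compact and null, (9) gives
$$\mathbb E[e^{-J_t}\mathbf 1_A]\le e^{K_2}\operatorname{vol}\{y:\operatorname{dist}(y,Z)\le r_t\}\to0.$$
By Jensen's inequality, $j_t:=\mathbb E[J_t\mid A]\to+\infty$.

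*Step 3: contraction forces a gain in potential.* Put $e_t=\mathbb E[\Phi_t\mid A]\ge0$. The potential is bounded, and it is continuous and zero at each point of the compact set $Z$. Hence $e_t\to0$. With $\epsilon_t=\frac12C_0^2\delta_t^2\log^2t$, Lemma 2 gives
$$e_{t+1}\ge(1-\epsilon_t)e_t+\vartheta_t(j_{t+1}-j_t)\qquad(t\ge m).$$
The sequence $\epsilon_t$ is summable and is $o(1/t)$. Let $\Pi_t=\prod_{s\ge t}(1-\epsilon_s)$ and $\vartheta'_t=\Pi_{t+1}\vartheta_t$. After enlarging $m$, the sequence $\vartheta'_t$ is positive and strictly decreasing for $t\ge m$, and
$$\Pi_{t+1}e_{t+1}-\Pi_te_t\ge\vartheta'_t(j_{t+1}-j_t).$$
Let $l$ be the last time at which $j_t$ attains its minimum over $t\ge m$. For $t\ge l+2$, summation by parts yields
$$\Pi_te_t\ge\vartheta'_{t-1}(j_t-j_l)+\sum_{s=l+1}^{t-1}(\vartheta'_{s-1}-\vartheta'_s)(j_s-j_l)\ge(\vartheta'_l-\vartheta'_{l+1})(j_{l+1}-j_l)>0.$$
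This contradicts $e_t\to0$. ∎

*Proof of Theorem 1(c).* By (a) and continuity, $\phi$ equals $\lim\Phi_t$ at every accumulation point. Suppose that $\mu_t$ accumulates at a strict local minimizer without converging to it. The steps tend to zero, so there are accumulation points on all sufficiently small spheres about that minimizer. This contradicts strictness. Strict local minimizers form a countable set, so (b) excludes convergence to them. ∎

**Remark 3.** Part (b) also holds if, near $Z$, the utilities are locally Lipschitz and nonzero, with any signs. Lemmas 2 and 3 use only a bound on $|U_i|$. Positivity served to pass from one initial state to a set of positive measure. In the Lipschitz case, $z\mapsto(U_i(x+\sigma_nz)z^i)_i$ is bi-Lipschitz on $\|z\|\le\log n$ for large $n$ in the localized game, so one step of the algorithm achieves the same.

## V. Non-Gaussian Exploration

In this section $N\ge2$. All games have identical interests, with $U_i=2+\phi$ and $|\phi|\le1$, so they satisfy Assumption 1.

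### A. Non-Gaussian Exploration: Trapping Result

**Theorem 2.** *Run Algorithm 1 with a scheme that is not Gaussian.*

*(a) For every $\varepsilon\in(0,1)$ and all sufficiently large $n$, there is a Hölder continuous potential $\phi:\mathbb R^N\to[0,1]$, vanishing only at the origin, with the following property. For a nonempty open set of states $\mu_n$,*
$$\Phi_n>1-\varepsilon\qquad\text{and}\qquad\Pr\{a_t\to0\}>1-\varepsilon.$$

*(b) There is a potential, continuous away from the origin, such that for some initial time and state $\Phi_t$ fails to converge with positive probability.*

*(c) Suppose the scheme is non-conservative or spherical, and let $0<k<(1-\nu)/b$. There is a $k$-homogeneous function $P$, positive and smooth away from the origin, and a potential equal to $P$ near the origin, for which $\Pr\{a_t\to0\}>0$. This holds for every initial time and a nonempty open set of initial states.*

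**Corollary 1.** *Suppose the agents independently draw $z^i$ from a common law $\rho$ of variance one and use $w^i=\psi(z^i)$, and that $(z,w)$ is an exploration scheme. The following are equivalent, where (ii) and (iii) refer to all initial times and states.*

*(i) $\rho=\mathcal N(0,1)$ and $\psi(z)=z$ almost everywhere.*

*(ii) In every potential game satisfying Assumption 1, $\Phi_t$ converges almost surely.*

*(iii) In every such game with continuous utilities, play almost surely does not converge to a strict local minimizer of the potential.*

**Remark 4.** In (c) we have $(\nabla P(a),a)=kP(a)>0$ for $a\ne0$. The origin is thus an isolated critical point satisfying the repulsivity criterion. If $2b<1-\nu$, as for the step sizes suggested in [1], we may take $k=2$, and the gradient is then Lipschitz. So even for such potentials, Theorem 1(b) cannot follow from an argument that uses only an $O(\sigma_t)$ bound on the bias.

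### B. Proof of the Trapping Result

We first reduce trapping to a deterministic inequality. A *trap* is a finite family of quadratic polynomials $V_j$ such that $\mathcal K=\{\max_jV_j\le1\}$ is compact and $\mathcal K_0=\{\max_jV_j<1/2\}$ is nonempty. A vector field $F$ *enters the trap at rate $c$* if
$$(\nabla V_j(u),F(u))\le-c\quad\text{whenever }u\in\mathcal K\text{ and }V_j(u)\ge1/2.$$

**Lemma 5.** *Fix any scheme, a trap, $c>0$, and $0\le k<(1-\nu)/b$. Suppose that for all $t\ge n$ the field $u\mapsto\mathbb E[\phi(\sigma_t(u+z))w]$ enters the trap at rate $c\sigma_t^k$. If $\mu_n\in\sigma_n\mathcal K_0$, then*
$$\Pr\{\mu_t\in\sigma_t\mathcal K\text{ for all }t\ge n\}\ge1-o(1)\qquad(n\to\infty),$$
*uniformly in $\mu_n$ and in $\phi$ with $|\phi|\le1$. If $\phi$ is continuous, then for every initial time, $\mu_t\to0$ with positive probability from a nonempty open set of initial states.*

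*Proof.* Replace $w_t$ by $w_t\mathbf 1\{\|w_t\|\le\log^2t\}$. This alters the trajectory with probability $o(1)$, and it changes $\mathbb E_t[(2+\phi(a_t))w_t]$ by $O(t^{-2})$.

Put $u_t=\mu_t/\sigma_t$, and let $\tau$ be its exit time from $\mathcal K$. For $t<\tau$,
$$u_{t+1}-u_t=\delta_t(2+\phi(a_t))w_t+O(1/t).$$
The increments of $V_j(u_t)$ are therefore bounded by $d_t=C\delta_t\log^2t$. Recall that $\mathbb Ew=0$. When $V_j(u_t)\ge1/2$, the conditional mean of the increment is at most
$$-c\delta_t\sigma_t^k+C/t+Cd_t^2\le-\tfrac c2\delta_t\sigma_t^k\le-t^{2\nu-1}d_t^2$$
for large $t$, because $\nu+kb<1<2\nu$. Lemma 1, applied to each $j$, proves the first claim.

For the second, take $n$ large and fix values in the support of $(z,w)$ for the rounds before $n$. The map $\mu_{t_0}\mapsto\mu_n$ is continuous and at bounded distance from the identity, so it is onto by Brouwer's theorem. Some initial state is thus sent into the open set $\sigma_n\mathcal K_0$. By continuity, the same holds for nearby initial states and nearby noise values. ∎

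Next we design the cross-section of a ridge. Choose orthonormal coordinates $u=(x,y)\in\mathbb R\times\mathbb R^{N-1}$, and split $z=(z_x,z_y)$ and $w=(w_x,w_y)$ accordingly. Let $k\ge0$, and let $p$ be a smooth *profile* on $\mathbb R^{N-1}$ with polynomially bounded derivatives. For $s>0$ put
$$f(s,y)=s^kp(y/s),\qquad Y(s,y)=\mathbb E[f(s,y+z_y)w_y],$$
$$X(s,y)=\begin{cases}\mathbb E[f(s,y+z_y)w_x]&\text{if the scheme is not conservative,}\\ \mathbb E[\partial_sf(s,y+z_y)z_xw_x]&\text{if it is conservative.}\end{cases}$$
Call a zero of $(X,Y)$ *stable* if, at that point, $\partial_yY$ has negative definite symmetric part and
$$S:=\partial_sX-\partial_yX\,(\partial_yY)^{-1}\partial_sY<0.$$
The Jacobian at a stable zero is invertible, so stable zeros persist under $C^1$-small perturbations. They are also unaffected by multiplying $X$ by a positive constant. A nondegenerate local maximum of a function $G$ is a stable zero of $\nabla G$.

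**Lemma 6.** *Suppose that the scheme is not Gaussian and $k=0$, or that it is non-conservative or spherical and $k\ge0$. Then there are coordinates and a positive profile, constant outside a compact set, for which $(X,Y)$ has a stable zero with $s=1$.*

*Proof.* Replacing $p$ by $s_0^kp(\cdot/s_0)$ moves a stable zero from $s=s_0$ to $s=1$, so its location does not matter.

In Cases 1 and 2 it suffices to find a polynomial profile. Indeed, multiply it by $\chi(y/R)$, where $\chi$ is a smooth cutoff equal to one near zero. As $R\to\infty$, the resulting fields converge locally in $C^1$. Then add a constant to make the profile positive. This changes neither field, because $\mathbb Ew=0$ and because $k=0$ in Case 2.

For a unit vector $\theta$, write $z_\theta=(\theta,z)$ and $w_\theta=(\theta,w)$.

*Case 1: a non-conservative scheme.* There are orthonormal $e,\theta$ such that $\lambda\mapsto(e,M(\lambda\theta))$ is not identically zero. This function is analytic and bounded on $\mathbb R$ and vanishes at zero, so it is not a polynomial. Hence there are $j>l$ for which the moments $m_j=\mathbb E[z_\theta^jw_e]$ and $m_l=\mathbb E[z_\theta^lw_e]$ are both nonzero.

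Take $e$ as the $x$-axis and $\theta$ as the $y_1$-axis, and let
$$p(y)=-\tfrac12\|y\|^2+\eta\big(y_1^j/m_j-y_1^l/m_l\big),\qquad\eta>0.$$
By (4), the quadratic part contributes $0$ to $X$ and $-s^{k-2}y$ to $Y$. Thus $X/\eta$ does not depend on $\eta$, and
$$X(s,0)/\eta=s^k(s^{-j}-s^{-l}).$$
As $\eta\to0$, the field $(X/\eta,Y)$ converges locally in $C^1$ to a field vanishing at $(1,0)$, with $\partial_yY=-I$, $\partial_sY=0$ and $S=l-j<0$ there. So there is a stable zero for small $\eta$.

*Case 2: a conservative, non-Gaussian scheme, with $k=0$.* In any orthonormal coordinates, $M_x(0,v_y)=0$ and $v_xM_y=v_yM_x$. Differentiating the second identity at $v_x=0$, we obtain
$$\mathbb E[F(z_y)w_x]=0,\qquad\mathbb E[F(z_y)w_y]=\mathbb E[\nabla F(z_y)z_xw_x]\tag{13}$$
for $F(y)=e^{\mathrm i(v_y,y)}$. By Fourier inversion and truncation, (13) holds for all smooth $F$ with polynomially bounded derivatives. Therefore, for every conservative scheme and every $k$,
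$$(X,Y)=\nabla G,\qquad G(s,y)=\mathbb E[f(s,y+z_y)z_xw_x].\tag{14}$$

Define $\varrho_\theta(v)=\mathbb E[w_\theta\mathbf 1\{z_\theta>v\}]$. Since $\mathbb Ew=0$, this bounded function decays exponentially at both ends, and
$$\mathbb E[r(z_\theta)w_\theta]=\int r'\varrho_\theta\tag{15}$$
for smooth $r$ with polynomially bounded derivative. By (4), $\int\varrho_\theta=1$ and $\int v\varrho_\theta(v)\,dv=0$.

Suppose every $\varrho_\theta$ were a normal density. Then (15) would give $M(v)=\mathrm iv\,e^{-q(v)/2}$, with $q$ positive away from zero and 2-homogeneous. By analyticity each $v_iq(v)$ would be a cubic polynomial, so $q$ would be a quadratic form and the scheme would be Gaussian. We may therefore fix $\theta$ such that $\varrho=\varrho_\theta$ is not a normal density.

For a polynomial $r$ put $\Gamma(\alpha,\beta)=\int r(\alpha+\beta v)\varrho(v)\,dv$. We claim that, for some $r$, the function $\Gamma$ has a nondegenerate local maximum at $(0,1)$. Its gradient and Hessian there are
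$$\int r'(v)\binom1v\varrho(v)\,dv,\qquad\int r''(v)\begin{pmatrix}1&v\\v&v^2\end{pmatrix}\varrho(v)\,dv.$$
If the claim fails, the Hessians arising from polynomials with zero gradient form a subspace containing no negative definite matrix. By separation, a nonzero positive semidefinite matrix is orthogonal to that subspace. Hence there are a nonzero polynomial $q\ge0$ of degree at most two and an affine function $\ell$ such that
$$\int qr''\varrho=\int\ell r'\varrho\quad\text{for all polynomials }r.$$
The exponential decay of $\varrho$ extends this identity to $r'(v)=e^{\mathrm i\lambda v}$, first for small $\lambda$ and then, by analyticity, for all real $\lambda$. So $(q\varrho)'=-\ell\varrho$ in the sense of distributions.

If $q$ is constant, then $\varrho$ is a normal density, which is excluded. Otherwise $q$ has degree two, and $\{q>0\}$ is the whole line or two half-lines. On each of these intervals, $q\varrho$ solves a linear equation with coefficient $-\ell/q=O(1/|v|)$. It therefore either vanishes or decays no faster than a power. Exponential decay forces $\varrho=0$ almost everywhere, which contradicts $\int\varrho=1$. The claim follows.

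Take $\theta$ as the $y_1$-axis, write $y=(y_1,y')$, and let $p(y)=r(y_1)-\eta\|y'\|^2$. By (4), (13) and (15),
$$G(s,y)=\Gamma(y_1/s,1/s)-\eta s^{-2}\big(\|y'\|^2+\text{const}\big).$$
For small $\eta>0$ this has a nondegenerate local maximum near $(1,0)$.

*Case 3: the spherical scheme.* On the unit ball of $\mathbb R^{N-1}$, the density of $z_y$ is proportional to $(1-\|y\|^2)^{-1/2}$, and $z_xw_x=N(1-\|z_y\|^2)$. With $m=k+N-1$, formula (14) becomes
$$G(s,y)=c\,s^m\int p(v)\big(1-\|sv-y\|^2\big)_+^{1/2}dv.$$
Choose $v_0$ with $\|v_0\|^2=m/(m+1)$. If $p(v)\,dv$ is replaced by unit masses at $\pm v_0$, then near $(1,0)$ we get
$$c\,s^m\sum_\pm\sqrt{1-\|y\pm sv_0\|^2}.$$
This function is even in $y$ and has negative definite Hessian in $y$. On $y=0$, its logarithm has zero derivative and negative second derivative at $s=1$. So $(1,0)$ is a nondegenerate local maximum. Such a maximum persists when we mollify the two masses and add a small positive constant. ∎

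We now stretch the profile along a narrow cone. Let $p_\infty$ be its value at infinity. For $D\ge1$ and $u=(x,y)\ne0$, put
$$P(u)=\Big(\frac{\|u\|}D\Big)^k\times\begin{cases}p(Dy/x),&x>0,\\p_\infty,&x\le0,\end{cases}$$
and let $P(0)=0$. This function is $k$-homogeneous, and it is positive and smooth away from the origin. Call a Borel function $\tilde P$ *admissible* if
$$|\tilde P-P|\le D^{-2}\ \text{ on }\{D/2\le\|u\|\le2D\},\qquad0\le\tilde P(u)\le3(\max p)(1+\|u\|/D)^{k+1}\ \text{ everywhere}.$$

**Lemma 7.** *Let $p$ be as in Lemma 6. For every sufficiently large $D$ there are a trap and $c>0$ such that, for every admissible $\tilde P$, the field $F(u)=\mathbb E[\tilde P(u+z)w]$ enters the trap at rate $c$.*

*Proof.* Let $(1,y_0)$ be the stable zero. Consider $u=(Ds,y)$ with $|s-1|\le1/8$ and $\|y-y_0\|\le1$. Since $\nabla p$ has compact support, Taylor's formula gives, on $\{\|z\|\le D/4\}$,
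$$\tilde P(u+z)=f(s,y+z_y)+\frac{z_x}D\,\partial_sf(s,y+z_y)+O\Big(\frac{1+\|z\|^2}{D^2}\Big).$$
The event $\{\|z\|>D/4\}$ contributes an exponentially small amount to all the expectations involved. Using (13) in the conservative case, we get, uniformly in $u$ and $\tilde P$,
$$F_y=Y+O(1/D),\qquad D^\iota F_x=X+O(1/D).\tag{16}$$
Here $\iota=1$ for conservative schemes and $\iota=0$ otherwise.

Let $\lambda=-(\partial_yY)^{-1}\partial_sY$, evaluated at the stable zero. Put $\tau=s-1$ and $\zeta=y-y_0-\lambda\tau$. On the set $\{|\tau|\le r,\ \|\zeta\|\le\eta r\}$ with $\eta\le1$,
$$X=S\tau+\partial_yX\,\zeta+O(r^2),\qquad Y=\partial_yY\,\zeta+O(r^2).$$
Choose first $\eta$ and then $r$ small. On this set, $\tau X<0$ wherever $\tau^2\ge r^2/2$, and $(\zeta,Y)<0$ wherever $\|\zeta\|^2\ge\eta^2r^2/2$. By compactness, both inequalities hold with a margin independent of $D$.

Take $V_1=\tau^2/r^2$ and $V_2=\|\zeta\|^2/(\eta r)^2$, regarded as functions of $u$. Then
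$$(\nabla V_1,F)=\frac{2\tau F_x}{Dr^2},\qquad(\nabla V_2,F)=\frac{2\,(\zeta,\,F_y-\lambda F_x/D)}{\eta^2r^2}.$$
The lemma now follows from (16). ∎

*Proof of Theorem 2.* (c) Apply Lemmas 6 and 7 with the given $k$. Let $\phi=\chi P$, where $\chi$ is a smooth cutoff with values in $[0,1]$, equal to one near the origin and supported where $P\le1$. For large $t$ the function $\sigma_t^{-k}\phi(\sigma_t\cdot)$ is admissible, so Lemma 5 applies.

(a) Apply Lemma 6 with $k=0$. In this case an increasing affine transformation of $p$ multiplies $(X,Y)$ by a positive constant. We may therefore assume $1-\varepsilon/2\le p\le1$. Fix $D$ as in Lemma 7, and fix $k_0\in(0,1]$ with $k_0b<1-\nu$. For $0<\kappa\le k_0$ put
$$\phi(a)=\min(\|a\|,1)^\kappa P(a).$$
This function is Hölder continuous and vanishes only at the origin. If $\kappa$ is small enough in terms of $D$, then $(D\sigma_t)^{-\kappa}\phi(\sigma_t\cdot)$ is admissible whenever $2D\sigma_t\le1$. Also $(D\sigma_t)^\kappa\ge\sigma_t^{k_0}$.

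Lemma 5 with exponent $k_0$ gives $\Pr\{a_t\to0\}>1-\varepsilon$ for all $\mu_n\in\sigma_n\mathcal K_0$, once $n$ exceeds a bound independent of $\kappa$. Fix such an $n$, and choose such a $\mu_n$ with $\Pr\{a_n=0\}=0$. As $\kappa\to0$, the value $\Phi_n$ tends to a limit of at least $1-\varepsilon/2$. Fix $\kappa$ with $\Phi_n>1-\varepsilon$. By continuity, this inequality also holds for nearby states.

(b) Proceed as in (a) with $0.9\le p\le1$, and put
$$\phi(a)=\tfrac13\big(2+\sin(\kappa\log\|a\|)\big)P(a),\qquad A_t=\tfrac13\big(2+\sin(\kappa\log(D\sigma_t))\big).$$
For small $\kappa>0$, every function $\phi(\sigma_t\cdot)/A_t$ is admissible. Since $A_t\ge1/3$, Lemma 5 applies with $k=0$. If $D$ was chosen large, then $0.8\le\Phi_t/A_t\le1.1$ whenever $\mu_t\in\sigma_t\mathcal K$. But $\liminf A_t=1/3$ and $\limsup A_t=1$, so $\Phi_t$ does not converge on the trapping event. ∎

*Proof of Corollary 1.* By Theorem 1, (i) implies (ii) and (iii). By Theorem 2, each of (ii) and (iii) forces the scheme to be Gaussian, that is,
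$$\mathbb E[w^ie^{\mathrm i(v,z)}]=\mathrm iv_i\,e^{-(v,Bv)/2}\quad\text{for all }i.$$
Differentiate in $v_i$ at a point of the $j$th axis, where $j\ne i$. Independence and (4) give $\mathbb Ee^{\mathrm iv_jz^j}=e^{-B_{jj}v_j^2/2}$. So $\rho=\mathcal N(0,1)$ and $B_{jj}=1$ for every $j$. On the $i$th axis, the identity says that $\psi(z)\rho(dz)$ and $z\rho(dz)$ have the same Fourier transform. This gives (i). ∎

## VI. Illustrative Examples

### A. A Polynomial Trap for Rademacher Exploration

Let two agents use the Rademacher scheme, and let the potential coincide near the origin with
$$P(x,y)=(x^2-y^2)(4x^2-3y^2)(x^2-9y^2)^2+5y^8.$$
The product is negative only when $\frac34y^2<x^2<y^2$. There its absolute value is at most $\frac1{16}(8.25)^2y^8<4.3\,y^8$. So $P$ is positive definite, and the origin is a strict minimum.

Let $F(u)=\mathbb E[P(u+z)z]$. The function $P$ is even in $y$, and
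$$P(1,1)=P(3,1)=5,\qquad\nabla P(1,1)=(128,-88),\qquad\nabla P(3,1)=(0,40).$$
Therefore
$$F(2,0)=0,\qquad DF(2,0)=\operatorname{diag}(-64,-24).$$
So $F$ enters a small disc about $(2,0)$, and Lemma 5 applies with $k=8$ when, for instance, $\nu=0.55$ and $b=0.05$. With positive probability, the mean action tracks $(2\sigma_t,0)$ into the minimum.

This is simultaneous perturbation stochastic approximation [5] with gain $\alpha_t=\delta_t\sigma_t^2\sim t^{-0.65}$. It meets the usual conditions $\sum\alpha_t=\infty$ and $\sum\alpha_t^2/\sigma_t^2<\infty$. The two-measurement version has the same conditional mean and bounded increments, so the proof of Lemma 5 traps it as well. By Theorem 1, Gaussian exploration with the same step sizes almost surely does not even accumulate at the origin.

### B. A Saddle That Traps Gaussian Exploration

Let $2b<1-\nu$. Take a smooth function $q$ on the unit sphere with $|q|\le1$, with $q(\pm e_1)=1$, and with $q=-1$ outside two small caps about $\pm e_1$. Choose it so that zero is a regular value, and put $P(u)=\|u\|^2q(u/\|u\|)$.

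The gradient of $P$ is Lipschitz and vanishes only at the origin. The origin is not even a local Nash equilibrium, because agent 1 gains quadratically by deviating.

As the caps shrink, the Gaussian field $\mathbb E[P(u+z)z]$ converges to $-2u$ uniformly on the unit ball. Fix small caps, and let $\phi=\chi P$ with a cutoff $\chi$ equal to one near the origin and supported in the unit ball. By dominated convergence, $\sigma^{-2}\mathbb E[\phi(\sigma(u+z))z]$ tends to that Gaussian field uniformly on the ball as $\sigma\to0$. Lemma 5 applies with $V(u)=\|u\|^2$ and $k=2$, so play converges to the saddle with positive probability.

Escape from saddles was raised as a question in [1]. For this algorithm, it cannot be guaranteed from a Lipschitz gradient alone.

## VII. Conclusion

Gaussian payoff-based learning makes the expected potential converge and avoids strict local minima of continuous potentials, without derivatives or a repulsivity condition. Among light-tailed rules that are unbiased on quadratics and used identically and independently by all agents, either property characterizes the Gaussian rule.

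For a general conservative scheme our traps are only Hölder continuous, and we have not determined the regularity above which a given such scheme becomes safe. Heavy-tailed exploration, and Gaussian exploration with agent-specific variances, are also outside the present results.
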